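\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\grpU}{\mathbf{U}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\gothu}{\mathfrak{u}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\etal}{\textit{et al.~}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Third-Order Output Linearisation\\ in the Equivariant Filter}
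\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Equivariant Filter (EqF) can reduce its output linearisation error to third order by placing the measurement inside the output matrix.
This paper determines what the noise in that measurement does to the unobservable states.
For group affine systems on Lie groups with a time-invariant Gaussian error model, and under mild conditions on the filter, we derive explicit small-noise limits for the reported covariance and for the true error.
If the unobservable symmetry acts nontrivially on the tangent space of the output, then every third-order approximation in normal coordinates makes the Kalman update acquire false information, at a rate that does not vanish with the noise.
For attitude estimation from one direction with isotropic noise, the sharp lower bound is $\frac12$~rad$^{-2}$ per update, while the curvature correction used alone doubles the long-run growth rate of the true heading variance.
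When the noise is invariant under the symmetry, the two modifications together with one additional covariance term give a third-order filter that has neither defect in the limit.
\end{abstract}

\section{Introduction}

An extended Kalman filter (EKF) can become confident about states that no sensor observes.
Julier and Uhlmann \cite{julier} exhibited this behaviour in Simultaneous Localisation and Mapping (SLAM), and Huang and Dissanayake \cite{huang_diss} analysed its dependence on orientation uncertainty.
Huang \etal \cite{huang_fej} traced it to Jacobians that fail to preserve the unobservable subspace.
Barrau and Bonnabel \cite{barrau_slam} showed that the Invariant EKF (IEKF) \cite{barrau_tac} preserves this subspace in SLAM, and Brossard \etal \cite{brossard} extended the result to a general class of symmetries.
Tian \etal \cite{tian} recently compared several equivariant filters by the same criterion.

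The Equivariant Filter (EqF) of van Goor \etal \cite{eqf} contains the IEKF as a special case, and comes with two refinements.
The first replaces the output Jacobian by its average at the predicted and measured outputs, much as in the efficient second-order minimisation of Malis \cite{malis}.
The resulting filter, the EqF$^\star$, has third-order output linearisation error, and has been applied to visual-inertial odometry \cite{eqvio} and inertial navigation \cite{fornasier}.
The second is a curvature correction, or reset, which transports the covariance along each correction \cite{mueller,mahony_review,ge_discrete}.
The consequences of the choice of connection for this transport were left open in \cite[Remark 6.1]{eqf}.
Ge \etal \cite{ge_leftright} recommend the reset on the basis of simulations, whereas Goffin \etal \cite{goffin} omit it in order to retain compatibility with unobservability (see the discussion in \cite{itereqf}).
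It is classical that noise in an output matrix can corrupt an estimator \cite{aidala,fuller}.
To our knowledge, however, neither the amount of false information produced by these refinements nor their effect on the true error has been determined.

In this paper, we ask whether a filter can have third-order output linearisation and still learn nothing about its unobservable states.
We work in the setting most favourable to the EqF, that of group affine systems on Lie groups with equivariant output.
We assume sampled measurements, a time-invariant error model, Gaussian noise of size $\sigma$, and correct tuning and initialisation.
The output approximation is arbitrary, and so is the reset apart from one compatibility condition.
As $\sigma \to 0$, after $t/\sigma$ steps, the reported covariance of the unobservable states is asymptotic to $\sigma V(t)$.
Under a trace condition that excludes systematic drift, their true error is asymptotically Gaussian with covariance $\sigma W(t)$, and
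\begin{align*}
  \dot V = Q - V \calI V, \qquad \dot W = Q + V \calD V .
\end{align*}
Here $Q$ is the growth rate for the linear Kalman filter, and the matrices $\calI, \calD \succeq 0$ are explicit.
For the usual Kalman update, third-order accuracy in normal coordinates bounds $\calI$ below by a quantity that depends only on the output action.
Neither a different approximation nor an admissible reset can lower this bound.
For invariant noise, the formulas also select the connection: the true error is unharmed when the standard output matrix is paired with the flat connection, or the EqF$^\star$ matrix with the torsion-free one.
In the second case the false information can be cancelled by one extra term in the Riccati equation.

In \S\ref{sec:motivating}, the effect is exhibited for attitude estimation.
In \S\ref{sec:prelim} and \S\ref{sec:problem}, we fix notation and define the systems and filters considered.
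The limit theorem is proved in \S\ref{sec:limit}, and its consequences for filter design are drawn in \S\ref{sec:design}.
The example is solved in \S\ref{sec:example}, and \S\ref{sec:conclusion} concludes.
Appendix \ref{app:products} contains an estimate for products of exponentials, and Appendix \ref{app:charts} treats coordinates other than normal ones.

\section{Motivating Example: Attitude from One Direction}
\label{sec:motivating}

Consider a rigid body with attitude $R_k \in \SO(3)$ that carries a gyroscope and measures the vertical direction $R_k^\top \eb_3$.
Both sensors have isotropic Gaussian noise, and the motion is arbitrary.
Let $\hat R_k$ be the predicted attitude and let $E_k = R_k \hat R_k^\top$.
Rotating the measurement by $\hat R_k$ gives the residual
\begin{align*}
  \tilde y_k = E_k^\top \eb_3 - \eb_3 + \sigma \nu_k, \qquad \nu_k \sim N(0, I_3).
\end{align*}
Rotating the whole trajectory about $\eb_3$ changes no sensor reading, so the heading is unobservable.

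Write $a^\times b = a \times b$.
In this frame the standard output matrix is $C = \eb_3^\times$, and the EqF$^\star$ uses $C^\star_k = (\eb_3 + \frac12 \tilde y_k)^\times$.
A Kalman update with output matrix $C_k$ adds $\sigma^{-2} C_k^\top C_k$ to the inverse covariance.
The standard matrix adds nothing along $\eb_3$, whereas
\begin{align} \label{eq:half}
  \mathbb{E}\, \sigma^{-2} \vert C^\star_k \eb_3 \vert^2
  = \tfrac14 \sigma^{-2}\, \mathbb{E} \vert \tilde y_k \times \eb_3 \vert^2
  \geq \tfrac14 \mathbb{E} \vert \nu_k \times \eb_3 \vert^2 = \tfrac12 .
\end{align}
The noise level cancels, because a better sensor perturbs $C^\star_k$ less but is trusted more.

This calculation does not determine the reported heading variance, which also depends on the cross-covariances, the prediction and the reset.
Nor does it say what happens to the estimate, or whether another third-order approximation would do better.
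These questions require an analysis of the closed loop.

\section{Preliminaries}
\label{sec:prelim}

Let $\grpG$ be a Lie group whose Lie algebra $\gothg$ is identified with $\R^m$.
Let $\rho : \grpG \times \R^n \to \R^n$ be a smooth right action, fix $y^\circ \in \R^n$, and set $h(E) := \rho(E, y^\circ)$.
For $v \in \gothg$, define
\begin{align*}
  v^\sharp(y) := \tD_E |_\id\, \rho(E, y)[v], \qquad
  C v := v^\sharp(y^\circ), \qquad
  \lambda_v := \tD_y |_{y^\circ} v^\sharp(y) \in \R^{n \times n}.
\end{align*}
If $Cu = 0$, then $h(\exp(-su) E \exp(su)) = \rho(\exp(su), h(E))$.
Differentiating in $E$ and $s$ yields
\begin{align} \label{eq:intertwine}
  \lambda_u C = - C \ad_u .
\end{align}
Thus $\lambda_u$ preserves $\im C$, the tangent space of the output manifold.
We write $\kappa(u)$ for the sum of the squared moduli of its eigenvalues on that space.

The Euclidean and Frobenius norms are written $\vert \cdot \vert$.
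For $S \succ 0$ and $B \in \R^{n \times n}$, set $\Vert B \Vert_S := \vert S^{-1/2} B S^{1/2} \vert$.
By Schur's inequality, $\Vert B \Vert_S^2$ is at least the sum of the squared moduli of the eigenvalues of $B$.
For $e \sim N(0,S)$, the Gaussian moment formulas give
\begin{align} \label{eq:moments}
  \mathbb{E} \vert S^{-1/2} B e \vert^2 = \Vert B \Vert_S^2, \qquad
  \mathbb{E}\, e^\top S^{-1} B e = \tr B, \qquad
  \mathrm{Var}(e^\top S^{-1} B e) = \Vert B \Vert_S^2 + \tr(B^2).
\end{align}
The variance vanishes exactly when $S^{-1} B$ is skew-symmetric.

We use the following form of the martingale central limit theorem \cite[Chapter 3]{hall}.
If the summed conditional covariances of a martingale difference array converge in probability to a constant matrix, and its summed fourth moments tend to zero, then the row sums converge in distribution to the centred Gaussian with that covariance.

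\section{Problem Description}
\label{sec:problem}

\subsection{Error System}

Consider a discrete-time group affine system $X_{k+1} = \alpha(X_k) \Upsilon_k$, where $\alpha$ is an automorphism of $\grpG$ and the input $\Upsilon_k \in \grpG$ is measured with noise.
The observer corrects its prediction $\hat X_k$ to $\exp(\Delta_k) \hat X_k$, and then propagates it using the measured input.
The error $E_k := X_k \hat X_k^{-1}$ and the output residual, expressed at the origin, are modelled by
\begin{align} \label{eq:error}
  E_{k+1} = \alpha\big(E_k \exp(-\Delta_k)\big) \exp(\sigma w_k), \qquad
  \tilde y_k = h(E_k) - y^\circ + \sigma \nu_k .
\end{align}
We make two assumptions on this system.
\begin{itemize}
\item[(A1)] The variables $w_k \sim N(0,M)$ and $\nu_k \sim N(0,N)$ are all independent, with constant $M, N \succ 0$.
\item[(A2)] There is a closed connected subgroup $\grpU$, with Lie algebra $\gothu$ of dimension $q \geq 1$, that fixes $y^\circ$ and is fixed pointwise by $\alpha$.
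In a splitting $\gothg = \R^p \oplus \gothu$ one then has
\begin{align*}
  A := \tD \alpha = \begin{pmatrix} A_1 & 0 \\ A_{21} & I_q \end{pmatrix}, \qquad
  C = \begin{pmatrix} C_1 & 0 \end{pmatrix},
\end{align*}
and we require that $(A_1, C_1)$ is observable.
\end{itemize}
Multiplying every $E_k$ on the left by a fixed element of $\grpU$ preserves \eqref{eq:error}, so $\grpU$ is unobservable for the nonlinear system.
The example of \S\ref{sec:motivating} satisfies both assumptions exactly, since rotation by the current estimate does not change the law of an isotropic noise sample.

\subsection{Filter Family}

A design consists of three smooth maps and a switch $\beta \in \{0,1\}$.
The maps are a residual $r(z) = z + O(\vert z \vert^2)$, an output matrix $\calC(z) = C + O(\vert z \vert)$, and a reset matrix $J(\Delta) = I_m + \Gamma(\Delta) + O(\vert \Delta \vert^2)$ with $\Gamma$ linear.
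With $C_k := \calC(\tilde y_k)$ and $\tilde C_k := C_k - C$, the filter is
\begin{align}
  S_k &= C_k \Sigma_k C_k^\top + \sigma^2 N, \qquad
  \Delta_k = \Sigma_k C_k^\top S_k^{-1} r(\tilde y_k), \label{eq:gain} \\
  \Sigma_k^+ &= \Sigma_k - \Sigma_k C_k^\top S_k^{-1} C_k \Sigma_k
   + \beta\, \Sigma_k \tilde C_k^\top S_k^{-1} \tilde C_k \Sigma_k, \label{eq:update} \\
  \Sigma_{k+1} &= A J(\Delta_k) \Sigma_k^+ J(\Delta_k)^\top A^\top + \sigma^2 M. \label{eq:predict}
\end{align}
The usual Kalman update is $\beta = 0$.
The case $\beta = 1$ is the compensation proposed in \S\ref{sec:repair}.

The main examples are
\begin{align} \label{eq:family}
  r(z) = z, \qquad
  \calC(z) v = (1-\theta)\, v^\sharp(y^\circ) + \theta\, v^\sharp(y^\circ + z), \qquad
  \Gamma(\Delta) = \gamma \ad_\Delta .
\end{align}
The values $\theta = 0$ and $\theta = \frac12$ give the sampled forms \cite{ge_discrete,fornasier} of the EqF and the EqF$^\star$.
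The value $\gamma = 0$ corresponds to the flat connection with no reset, as in \cite{eqf}.
The value $\gamma = \frac12$ is the curvature correction, whether it is computed from the torsion-free Cartan connection or from the differential of the exponential.

For $u \in \gothu$, define $L_u \in \R^{n \times n}$ and $T_u \in \R^{p \times p}$ by
\begin{align*}
  L_u z := \tD\calC(0)[z]\, u, \qquad
  T_u x := \text{the $\R^p$ component of } \Gamma(x, 0) u .
\end{align*}
These describe how the output matrix and the reset act on the unobservable directions.
We also write $L(z) u := L_u z$ and $T(x) u := T_u x$, and denote the lower right block of $\Gamma$ by $\Gamma_{22}$.
The reset is required to satisfy the following condition.
\begin{itemize}
\item[(A3)] For all $u, u' \in \gothu$, the vector $\Gamma(u')u$ lies in $\gothu$. Moreover, either all of these vectors vanish, or $\tr L_u = 0$ for all $u \in \gothu$.
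\end{itemize}
This holds for every filter without reset.
It holds for $\Gamma = \gamma \ad$ with any output approximation when $\gothu$ is abelian, and in particular when only the heading is unobservable.
Assumptions (A1)--(A3) are in force from here on.

\section{Small-Noise Error System}
\label{sec:limit}

\subsection{Linear Reference Filter}

By standard Kalman theory \cite{anderson}, there is a unique $\Pi \succ 0$ such that
\begin{align} \label{eq:are}
  \Pi = A_1 \Pi^+ A_1^\top + M_{11}, \quad
  \Pi^+ := (I - K C_1) \Pi, \quad
  K := \Pi C_1^\top S^{-1}, \quad
  S := C_1 \Pi C_1^\top + N,
\end{align}
and $F := A_1 (I - K C_1)$ has spectral radius less than one.
A change of splitting $(x, \psi) \mapsto (x, \psi + Bx)$ leaves these matrices unchanged, and adds $(I - F) \Pi B^\top$ to the upper right block of $A \diag(\Pi^+, 0) A^\top + M$.
Since $(I-F)\Pi$ is invertible, we may fix the splitting so that
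\begin{align} \label{eq:Q}
  A \diag(\Pi^+, 0) A^\top + M = \diag(\Pi, Q), \qquad Q \succ 0.
\end{align}

The filter is started with its observable part in steady state.
Given any $V_0 \succeq 0$, take
\begin{align} \label{eq:init}
  \Sigma_0 = \diag(\sigma^2 \Pi, \sigma V_0), \qquad
  E_0 = \exp(\sqrt{\sigma} \psi_0) \exp(\sigma x_0),
\end{align}
where $x_0 \sim N(0, \Pi)$ in $\R^p$ and $\psi_0 \sim N(0, V_0)$ in $\gothu$ are independent of each other and of the noise.
Define $\bar x_0 := x_0$ and
\begin{align} \label{eq:linear}
  e_k := C_1 \bar x_k + \nu_k, \qquad
  \begin{pmatrix} \bar x_{k+1} \\ \eta_k \end{pmatrix}
  := A \begin{pmatrix} \bar x_k - K e_k \\ 0 \end{pmatrix} + w_k .
\end{align}
By \eqref{eq:Q}, the linear Kalman filter for $(A,C,M,N)$ started from $\diag(\Pi, 0)$ has covariance $\diag(\Pi, kQ)$ at step $k$.
Its prediction error is $(\bar x_k, \sum_{j<k} \eta_j)$ and its innovations are the $e_k$.
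Hence the $e_k$ are independent $N(0,S)$ variables, and
\begin{align} \label{eq:orthogonal}
  \textstyle\sum_{j<k} \eta_j \sim N(0, kQ) \text{ is independent of } e_0, \dots, e_{k-1}.
\end{align}

\subsection{Reduced System}

Define symmetric $q \times q$ matrices $\calI$ and $\calD$ by
\begin{align}
  u^\top \calI u &:= (1 - \beta) \Vert L_u \Vert_S^2 + \chi(u), &
  u^\top \calD u &:= \Vert L_u \Vert_S^2 + \tr(L_u^2) + \chi(u), \label{eq:ID} \\
  \chi(u) &:= \textstyle\sum_{j \geq 0} \Vert C_1 F^j B_u \Vert_S^2, &
  B_u &:= A_1 (T_u K - K L_u). \label{eq:chi}
\end{align}
Both are positive semidefinite by \eqref{eq:moments}.
We term $\calI$ the \emph{false information} and $\calD$ the \emph{excess diffusion}.
Let $V$ and $W$ solve
\begin{align} \label{eq:ode}
  \dot V = Q - V \calI V, \qquad \dot W = Q + V \calD V, \qquad V(0) = W(0) = V_0 .
\end{align}
The first is a filtering Riccati equation, so $V(t)$ exists and is positive definite for all $t > 0$.
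Fix $t > 0$ and set $k_\sigma := \lfloor t / \sigma \rfloor$.

The nonlinear filter will be compared with a system driven by the $e_k$ alone.
Set $Y_0 := 0 \in \R^{p \times q}$ and
\begin{align*}
  H_k &:= C_1 Y_k + L(e_k), & g_k &:= H_k^\top S^{-1} e_k, \\
  Y_k^+ &:= Y_k - K H_k + T(K e_k), & Y_{k+1} &:= A_1 Y_k^+ .
\end{align*}
Then set $\bar V_0 := V_0$ and $\bar V_{k+1} := \bar V_k + \sigma f_k(\bar V_k)$, where
\begin{align*}
  f_k(V) &:= Q - V \big( H_k^\top S^{-1} H_k - \beta L(e_k)^\top S^{-1} L(e_k) \big) V
   + \Phi_k(V) V + V \Phi_k(V)^\top, \\
  \Phi_k(V) &:= A_{21} Y_k^+ + \Gamma_{22}(K e_k, V g_k).
\end{align*}
This system is analysed by the averaging method of stochastic approximation \cite{kushner}.

\begin{lemma} \label{lem:average}
As $\sigma \to 0$, $\max_{k \leq k_\sigma} \vert \bar V_k - V(\sigma k) \vert \to 0$ almost surely.
If $\tr L_u = 0$ for all $u \in \gothu$, then $\sqrt{\sigma} \sum_{k < k_\sigma} \bar V_k g_k$ converges in distribution to $N(0, \int_0^t V \calD V \,\mathrm{d}s)$.
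\end{lemma}

\begin{proof}
One has $Y_{k+1} u = F Y_k u + B_u e_k$.
The sequence $(Y_k, e_k)$ therefore does not depend on $\sigma$, and differs by an exponentially decaying term from a centred, stationary, ergodic Gaussian sequence.
Let $c_k$ be a fixed polynomial in $(Y_k, e_k)$, with stationary mean $\bar c$.
The ergodic theorem gives $\sigma \max_{k \leq k_\sigma} \vert \sum_{j<k} (c_j - \bar c) \vert \to 0$ almost surely.
Summation by parts then yields, for any continuously differentiable $\varphi$,
\begin{align} \label{eq:average}
  \max_{k \leq k_\sigma} \Big\vert \sigma \sum_{j<k} \varphi(\sigma j) c_j - \bar c \int_0^{\sigma k} \varphi \,\mathrm{d}s \Big\vert \to 0 .
\end{align}

The map $f_k$ is quadratic in $V$, and its coefficients are polynomials of this kind.
Since $Y_k$ is independent of $e_k$, \eqref{eq:moments} shows that $\vert S^{-1/2} H_k u \vert^2$ has stationary mean $\chi(u) + \Vert L_u \Vert_S^2$, and that $u^\top g_k$ has mean $\tr L_u$.
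By (A3), $\Phi_k(V)$ has mean zero for fixed $V$.
The stationary mean of $f_k(V)$ is thus $Q - V \calI V$, and \eqref{eq:average} gives
\begin{align*}
  V(\sigma k) = V_0 + \sigma \textstyle\sum_{j<k} f_j(V(\sigma j)) + o(1),
\end{align*}
uniformly in $k \leq k_\sigma$.
On a bounded set, the Lipschitz constant of $f_j$ is at most a fixed multiple of $l_j := 1 + \vert Y_j \vert^2 + \vert e_j \vert^2$, and $\sigma \sum_{j < k_\sigma} l_j$ converges to a constant.
The first claim follows from the discrete Gr\"onwall inequality, applied up to the first index at which $\vert \bar V_k - V(\sigma k) \vert > 1$.

If the traces vanish, then $g_k$ has mean zero given $e_0, \dots, e_{k-1}$, and these variables determine $\bar V_k$.
Since odd Gaussian moments vanish, the conditional variance of $u^\top g_k$ is
\begin{align*}
  \vert S^{-1/2} C_1 Y_k u \vert^2 + \Vert L_u \Vert_S^2 + \tr(L_u^2),
\end{align*}
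which has stationary mean $u^\top \calD u$.
Replace $\bar V_k$ by zero whenever $\vert \bar V_k - V(\sigma k) \vert > 1$.
With probability tending to one, this changes nothing.
The martingale differences $\sqrt{\sigma} \bar V_k g_k$ then have summed fourth moments $O(\sigma)$.
By the first claim and \eqref{eq:average}, their summed conditional covariances converge to $\int_0^t V \calD V \,\mathrm{d}s$, and the central limit theorem applies.
\end{proof}

\subsection{Reduction of the Nonlinear Filter}

Define the scaled blocks of the covariance by
\begin{align*}
  \Sigma_k = \begin{pmatrix} \sigma^2 \Pi_k & \sigma^2 Z_k \\ \sigma^2 Z_k^\top & \sigma V_k \end{pmatrix}.
\end{align*}
We write $\tO(\sigma^j)$ for a quantity bounded by $c\, \sigma^j \log^c(1/\sigma)$, where $c$ is deterministic and independent of $\sigma$ and $k$.

\begin{lemma} \label{lem:reduction}
On an event whose probability tends to one as $\sigma \to 0$, one has for all $k \leq k_\sigma$
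\begin{align} \label{eq:factor}
  E_k = \Psi_k \exp(\sigma x_k), \qquad
  \Psi_k := \exp(\sqrt{\sigma} \psi_0) \exp(\sigma \zeta_0) \cdots \exp(\sigma \zeta_{k-1}),
\end{align}
with $x_k \in \R^p$ and $\zeta_j \in \gothu$.
On this event the differences
\begin{align} \label{eq:differences}
  \Pi_k - \Pi, \qquad x_k - \bar x_k, \qquad Z_k - Y_k V_k, \qquad V_k - \bar V_k
\end{align}
are $\tO(\sigma)$, and $\zeta_j = \eta_j - \bar V_j g_j + \tO(\sigma)$ for $j < k_\sigma$.
\end{lemma}

\begin{proof}
Consider the event on which, for all $k \leq k_\sigma$, the variables $x_0, \psi_0, w_k, \nu_k$ have norm at most $\log(1/\sigma)$ and $\vert \bar V_k - V(\sigma k) \vert \leq 1$, and on which $\sigma \sum_{j<k_\sigma} l_j$ is within one of its limit.
Its probability tends to one, by the Gaussian tail bound and Lemma \ref{lem:average}.
Since $F$ is stable, $\bar x_k$, $e_k$ and $Y_k$ are $\tO(1)$ on this event.

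The differences \eqref{eq:differences} vanish at $k = 0$.
We construct \eqref{eq:factor} inductively up to the first index $\tau$ at which one of them exceeds $\sqrt{\sigma}$, with $\tau := k_\sigma$ if there is none.
For $k < \tau$, the quantities $x_k, \Pi_k, Z_k, V_k$ are $\tO(1)$.
Because $\Psi_k \in \grpU$, one has $h(E_k) = h(\exp(\sigma x_k))$ exactly, whatever the size of $\Psi_k$.
Hence
\begin{align*}
  z_k := \tilde y_k / \sigma = C_1 x_k + \nu_k + \tO(\sigma), \qquad
  C_k = \begin{pmatrix} C_1 + \tO(\sigma) & \ \sigma L(z_k) + \tO(\sigma^2) \end{pmatrix}.
\end{align*}
With $\Xi_k := C_1 Z_k + L(z_k) V_k$, block multiplication gives
\begin{align}
  \sigma^{-2} C_k \Sigma_k &= \begin{pmatrix} C_1 \Pi_k & \Xi_k \end{pmatrix} + \tO(\sigma), \notag \\
  \sigma^{-2} \tilde C_k \Sigma_k &= \begin{pmatrix} 0 & L(z_k) V_k \end{pmatrix} + \tO(\sigma), \label{eq:blocks} \\
  \sigma^{-2} S_k &= C_1 \Pi_k C_1^\top + N + \tO(\sigma). \notag
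\end{align}
It follows that $d_k := \Delta_k / \sigma$ is $\tO(1)$, and that $\Sigma_k^+ = \sigma \mathsf{V}_k + \sigma^2 \Theta_k$, where $\mathsf{V}_k := \diag(0, V_k)$ and $\Theta_k = \tO(1)$.
Since $A \mathsf{V}_k A^\top = \mathsf{V}_k$, equation \eqref{eq:predict} becomes
\begin{align} \label{eq:step}
  \Sigma_{k+1} = \sigma \mathsf{V}_k
  + \sigma^2 \Big( A \big( \Theta_k + \Gamma(d_k) \mathsf{V}_k + \mathsf{V}_k \Gamma(d_k)^\top \big) A^\top + M \Big) + \tO(\sigma^3).
\end{align}
The four differences are now estimated in turn.

\emph{Observable covariance.}
By \eqref{eq:blocks} and the upper left block of \eqref{eq:step}, $\Pi_{k+1}$ is the image of $\Pi_k$ under the Riccati map of \eqref{eq:are}, up to $\tO(\sigma)$.
The derivative of that map at $\Pi$ is $B \mapsto F B F^\top$, and $\vert \Pi_k - \Pi \vert^2 \leq \sigma$.
Thus $\Pi_{k+1} - \Pi = F (\Pi_k - \Pi) F^\top + \tO(\sigma)$, and stability of $F$ gives $\Pi_k - \Pi = \tO(\sigma)$ for $k \leq \tau$.
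Substituting this into \eqref{eq:blocks} yields, up to $\tO(\sigma)$,
\begin{align} \label{eq:dTheta}
  d_k = \begin{pmatrix} K z_k \\ \Xi_k^\top S^{-1} z_k \end{pmatrix}, \qquad
  \Theta_k = \begin{pmatrix} \Pi^+ & Z_k - K \Xi_k \\ * & - \Xi_k^\top S^{-1} \Xi_k + \beta V_k L(z_k)^\top S^{-1} L(z_k) V_k \end{pmatrix},
\end{align}
where $*$ is determined by symmetry.

\emph{Observable error.}
Since $\alpha(\Psi_k) = \Psi_k$, one has $\Psi_k^{-1} E_{k+1} = \alpha(\exp(\sigma x_k) \exp(-\sigma d_k)) \exp(\sigma w_k)$.
This element is within $\tO(\sigma)$ of the identity.
By the inverse function theorem it factors as $\exp(\sigma \zeta_k) \exp(\sigma x_{k+1})$, with
\begin{align} \label{eq:xzeta}
  \begin{pmatrix} x_{k+1} \\ \zeta_k \end{pmatrix}
  = A \left( \begin{pmatrix} x_k \\ 0 \end{pmatrix} - d_k \right) + w_k + \tO(\sigma).
\end{align}
Comparison with \eqref{eq:linear} gives $x_{k+1} - \bar x_{k+1} = F (x_k - \bar x_k) + \tO(\sigma)$.
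Hence $x_k - \bar x_k = \tO(\sigma)$ for $k \leq \tau$, and $z_k = e_k + \tO(\sigma)$.

\emph{Cross-covariance.}
By (A3), the upper right block of $\Gamma(d_k) \mathsf{V}_k$ is $T(K e_k) V_k + \tO(\sigma)$.
Using \eqref{eq:Q}, the upper right block of \eqref{eq:step} reads
\begin{align*}
  Z_{k+1} = F Z_k + A_1 \big( T(K e_k) - K L(e_k) \big) V_k + \tO(\sigma),
\end{align*}
and the lower right block shows that $V_{k+1} - V_k = \tO(\sigma)$.
Therefore $Z_{k+1} - Y_{k+1} V_{k+1} = F (Z_k - Y_k V_k) + \tO(\sigma)$.
Hence $Z_k - Y_k V_k = \tO(\sigma)$ for $k \leq \tau$, and $\Xi_k = H_k V_k + \tO(\sigma)$.

\emph{Unobservable covariance.}
Up to $\tO(\sigma)$, one now has $d_k = (K e_k, V_k g_k)$, and the matrix between $A$ and $A^\top$ in \eqref{eq:step} has upper right block $Y_k^+ V_k$.
By \eqref{eq:Q} and \eqref{eq:dTheta}, the lower right block of \eqref{eq:step} is
\begin{align*}
  V_{k+1} = V_k + \sigma f_k(V_k) + \tO(\sigma^2).
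\end{align*}
Gr\"onwall's inequality and the bound on $\sigma \sum l_j$ give $V_k - \bar V_k = \tO(\sigma)$ for $k \leq \tau$.

None of the constants depends on $\tau$.
For small $\sigma$, all four differences are therefore below $\sqrt{\sigma}$ at $k = \tau$, so that $\tau = k_\sigma$.
The formula for $\zeta_k$ is the second row of \eqref{eq:xzeta}.
\end{proof}

\subsection{Limit Theorem}

\begin{theorem} \label{thm:limit}
Assume (A1)--(A3), and run the filter (\ref{eq:gain}--\ref{eq:predict}) on the system \eqref{eq:error} from the initial condition \eqref{eq:init}.
Let $V$ and $W$ solve \eqref{eq:ode}, fix $t > 0$, and let $\sigma \to 0$.
\begin{enumerate}
\item[(i)] The reported covariance satisfies $\max_{k \leq k_\sigma} \vert \sigma^{-1} \Sigma_k - \diag(0, V(\sigma k)) \vert \to 0$ in probability.
\item[(ii)] If $\tr L_u = 0$ for all $u \in \gothu$, then $\sigma^{-1/2} \log E_{k_\sigma}$ is defined with probability tending to one, and converges in distribution to $N(0, \diag(0, W(t)))$.
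\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is immediate from Lemmas \ref{lem:average} and \ref{lem:reduction}.

For (ii), truncate $\bar V_i$ as in the proof of Lemma \ref{lem:average}, and let $j < k \leq k_\sigma$.
The sum $\sum_{i=j}^{k-1} \eta_i$ is centred Gaussian with variance $O(k-j)$, since the correlations of the $\eta_i$ decay exponentially.
By Burkholder's inequality \cite[Chapter 2]{hall}, the martingale $\sum_{i=j}^{k-1} \bar V_i g_i$ has $L^{32}$ norm $O(\sqrt{k-j})$.
Each sum therefore exceeds $\frac13 \sigma^{-1/8} \sqrt{k-j}$ with probability $O(\sigma^4)$, and there are $O(\sigma^{-2})$ pairs $(j,k)$.
By Lemma \ref{lem:reduction}, with probability tending to one,
\begin{align*}
  \big\vert \textstyle\sum_{i=j}^{k-1} \sigma \zeta_i \big\vert \leq \sigma^{7/8} \sqrt{k-j}
  \quad \text{for all } j < k \leq k_\sigma .
\end{align*}
Apply Lemma \ref{lem:products} to the factors $\exp(\sigma \zeta_i)$ in \eqref{eq:factor}, and the Baker--Campbell--Hausdorff formula to the remaining two factors.
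This gives
\begin{align*}
  \sigma^{-1/2} \log E_{k_\sigma}
  = \psi_0 + \sqrt{\sigma} \sum_{k < k_\sigma} \eta_k - \sqrt{\sigma} \sum_{k < k_\sigma} \bar V_k g_k + \tO(\sigma^{1/4}).
\end{align*}
The three leading terms lie in $\gothu$, and are independent by \eqref{eq:orthogonal}.
Their limits are centred Gaussians with covariances $V_0$, $tQ$ and $\int_0^t V \calD V \,\mathrm{d}s$, which sum to $W(t)$, as required.
\end{proof}

\section{Consequences for Filter Design}
\label{sec:design}

For the linear Kalman filter, the reported and true covariances on this scale are both $V_0 + tQ$.
We term a design \emph{consistent} if $V(t) \equiv V_0 + tQ$, and \emph{efficient} if $W(t) \equiv V_0 + tQ$.
Since $V(t) \succ 0$, these conditions are equivalent to $\calI = 0$ and $\calD = 0$, respectively.
If $\calD = 0$, then each $S^{-1} L_u$ is skew-symmetric, so the trace condition of Theorem \ref{thm:limit} holds automatically.

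\begin{corollary} \label{cor:consistent}
Let $\beta = 0$.
\begin{enumerate}
\item[(i)] A design is consistent if and only if $L_u = 0$ and $T_u K = 0$ for all $u \in \gothu$. It is then also efficient.
\item[(ii)] Otherwise $\tr(\calI V(t))$ is bounded, while $\tr(\calI W(t))$ grows at least linearly in $t$.
\item[(iii)] With the standard output matrix $\calC \equiv C$, one has $W(t) = 2(V_0 + tQ) - V(t)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The pair $(F, C_1)$ is observable, so $\chi(u) = 0$ exactly when $B_u = 0$.
Since $A_1$ is invertible, (i) follows from \eqref{eq:ID} and \eqref{eq:chi}.
For (ii), $v := \tr(\calI V)$ satisfies $\dot v \leq \tr(\calI Q) - v^2/q$, whereas $W(t) \succeq tQ$.
For (iii), $L_u = 0$ implies $\calD = \calI$, and hence $\dot V + \dot W = 2Q$.
\end{proof}

By part (iii), whatever variance a reset removes from the reported covariance is added to the true error.

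\subsection{Third-Order Output Approximations}

Let $\vartheta$ be a chart about $\id$ with $\vartheta^{-1}(\varepsilon) = \exp(\varepsilon + \frac12 P(\varepsilon, \varepsilon) + O(\vert \varepsilon \vert^3))$, where $P$ is symmetric and bilinear.
Normal coordinates have $P = 0$.
A design is \emph{third-order} in $\vartheta$ if
\begin{align} \label{eq:third}
  r(z) = \calC(z) \varepsilon + O(\vert \varepsilon \vert^3)
  \quad \text{for } z = h(\vartheta^{-1}(\varepsilon)) - y^\circ .
\end{align}
The EqF$^\star$ is third-order in normal coordinates \cite[Lemma 5.3]{eqf}.
The next lemma shows that its action on $\gothu$ is forced.

\begin{lemma} \label{lem:forced}
A design that is third-order in $\vartheta$ satisfies $L_u C v = \frac12 \lambda_u C v + C P(u,v)$ for all $u \in \gothu$ and $v \in \gothg$.
\end{lemma}

\begin{proof}
The curve $s \mapsto h(\exp(s \varepsilon))$ is an integral curve of $\varepsilon^\sharp$, so
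$z = C\varepsilon + \frac12 \lambda_\varepsilon C \varepsilon + \frac12 C P(\varepsilon, \varepsilon) + O(\vert \varepsilon \vert^3)$.
The quadratic terms of \eqref{eq:third} give
\begin{align} \label{eq:quadratic}
  \tD\calC(0)[C \varepsilon]\, \varepsilon
  = \tfrac12 \lambda_\varepsilon C \varepsilon + \tfrac12 C P(\varepsilon, \varepsilon) + \tfrac12 \tD^2 r(0)[C\varepsilon, C\varepsilon].
\end{align}
Substitute $\varepsilon = u + v$, use $Cu = 0$, and compare the terms that are bilinear in $(u,v)$.
\end{proof}

\begin{theorem} \label{thm:price}
Consider any design that satisfies (A3) and is third-order in normal coordinates.
\begin{enumerate}
\item[(i)] If $\beta = 0$, then for every $u \in \gothu$,
\begin{align} \label{eq:bound}
  u^\top \calI u \geq \tfrac14 \kappa(u),
\end{align}
and $u^\top \calI u > 0$ whenever $\lambda_u C \neq 0$.
\item[(ii)] For either value of $\beta$, the design can be efficient only if $C^\top S^{-1} \lambda_u C$ is skew-symmetric for every $u \in \gothu$.
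\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:forced} and \eqref{eq:intertwine}, $L_u$ preserves $\im C$ and equals $\frac12 \lambda_u$ there.
Its eigenvalues include those of this restriction, so Schur's inequality gives $\Vert L_u \Vert_S^2 \geq \frac14 \kappa(u)$.
Also $L_u \neq 0$ whenever $\lambda_u C \neq 0$, and (i) follows from \eqref{eq:ID}.
If $\calD = 0$, then $S^{-1} L_u$ is skew-symmetric, and so is $C^\top S^{-1} L_u C = \frac12 C^\top S^{-1} \lambda_u C$.
\end{proof}

The bound \eqref{eq:bound} does not involve the dynamics, the noise covariances or the reset.
In the opposite case, where $\lambda_u C = 0$ for all $u \in \ker C$, the term $\lambda_\varepsilon C \varepsilon$ in \eqref{eq:quadratic} depends only on $C \varepsilon$.
It can then be cancelled by the choice of $r$, and the constant matrix $C$ is already third-order.
When $\alpha$ is the identity, (A2) forces $\gothu = \ker C$.
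For such systems, measurement dependence in a third-order Kalman update is therefore either unnecessary or inconsistent.

\begin{remark}
The one-step bound \eqref{eq:half} needs neither small noise nor time invariance.
If $\rho$ is affine in $y$, then the EqF$^\star$ has $C_k u = \frac12 \lambda_u \tilde y_k$.
With independent zero-mean noise of any covariance $N_k \succ 0$, a correctly tuned update raises $u^\top \Sigma^{-1} u$ by at least $\frac14 \Vert \lambda_u \Vert_{N_k}^2 \geq \frac14 \kappa(u)$ in expectation.
\end{remark}

\subsection{Choice of Connection and Compensation}
\label{sec:repair}

For $u \in \gothu$, let $\mu_u$ be the map induced by $-\ad_u$ on $\gothg / \gothu \cong \R^p$.
We say that the noise is \emph{invariant} if, for all $u \in \gothu$,
\begin{align*}
  \mu_u M_{11} + M_{11} \mu_u^\top = 0, \qquad \lambda_u N + N \lambda_u^\top = 0 .
\end{align*}
For the heading, this means that the noise has no preferred horizontal direction.

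\begin{theorem} \label{thm:repair}
Suppose the noise is invariant.
Then the designs \eqref{eq:family} satisfy (A3) and the trace condition, and
\begin{align} \label{eq:two_parameter}
  u^\top \calI u = (1-\beta)\, \theta^2 \Vert \lambda_u \Vert_S^2 + (\gamma - \theta)^2 \chi_0(u), \qquad
  u^\top \calD u = (\gamma - \theta)^2 \chi_0(u),
\end{align}
where $\chi_0(u) := \sum_{j \geq 0} \Vert C_1 F^j A_1 K \lambda_u \Vert_S^2$.
If $\lambda_u C \neq 0$ for some $u \in \gothu$, then such a design is efficient exactly when $\gamma = \theta$.
It is consistent exactly when, in addition, $\theta = 0$ or $\beta = 1$.
\end{theorem}

\begin{proof}
Here $L_u = \theta \lambda_u$ and $T_u = \gamma \mu_u$.
Invariance of $N$ gives $\tr \lambda_u = 0$, and $\gothu$ is a subalgebra, so (A3) holds.
By \eqref{eq:intertwine}, $\lambda_u C_1 = C_1 \mu_u$.
Since $A$ is a Lie algebra automorphism that fixes $u$, also $A_1 \mu_u = \mu_u A_1$.
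It follows that $e^{s \mu_u} \Pi e^{s \mu_u^\top}$ solves \eqref{eq:are} for every $s$, and so equals $\Pi$ by uniqueness.
Differentiating gives $\mu_u \Pi = - \Pi \mu_u^\top$, and then $\lambda_u S = - S \lambda_u^\top$.
Therefore
\begin{align*}
  \mu_u K = - \Pi \mu_u^\top C_1^\top S^{-1} = - \Pi C_1^\top \lambda_u^\top S^{-1} = K \lambda_u .
\end{align*}
Thus $B_u = (\gamma - \theta) A_1 K \lambda_u$ and $S^{-1} L_u$ is skew-symmetric, which proves \eqref{eq:two_parameter}.
Finally, $K$ is injective on $\im C$.
Hence $\lambda_u C \neq 0$ implies $K \lambda_u \neq 0$, and $\chi_0(u) > 0$ by observability of $(F, C_1)$.
\end{proof}

For the unobservable states in this setting, the theorem answers the question of \cite[Remark 6.1]{eqf} within the family of Cartan connections: the connection should be matched to the output approximation.
In particular, the design $\theta = \gamma = \frac12$, $\beta = 1$ is third-order, consistent and efficient.
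We term it the \emph{compensated EqF$^\star$}.

The last term of \eqref{eq:update} is analogous to the moment corrections of errors-in-variables regression \cite{fuller}.
It is positive semidefinite, and needs no tuning parameter or additional state.
It is also quadratic in the residual.
For fixed gain matrices and a fixed number of noise-free steps from an initial error $\varepsilon_0$, it therefore changes the covariance by $O(\vert \varepsilon_0 \vert^2)$ and the estimate by only $O(\vert \varepsilon_0 \vert^3)$.
Theorem \ref{thm:price}(ii) shows that some invariance hypothesis is needed for any third-order design in our class to be efficient.

\section{Example Revisited: Attitude from One Direction}
\label{sec:example}

For the system of \S\ref{sec:motivating}, $\alpha$ is the identity, $\rho(R,y) = R^\top y$ and $y^\circ = u = \eb_3$.
Hence $\lambda_u = -\eb_3^\times$ and $\kappa(u) = 2$.
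Take $N = I_3$ and $M = Q I_3$, so that $\sigma^2 Q$ is the variance per axis of the gyroscope's angle increment.
The noise is invariant.
Solving \eqref{eq:are} gives $K = a C_1^\top$ and $F = (1-a) I_2$, where $a \in (0,1)$ satisfies $a^2 = (1-a) Q$.
Therefore
\begin{align*}
  \Vert \lambda_u \Vert_S^2 = 2, \qquad
  \chi_0(u) = 2 a^2 \sum_{j \geq 0} (1-a)^{2j} = \frac{2a}{2-a}.
\end{align*}
For $V_0 = 0$ and $\calI > 0$, the solution of \eqref{eq:ode} is
\begin{align*}
  V(t) = \sqrt{Q / \calI}\, \tanh\big(t \sqrt{Q \calI}\big), \qquad
  W(t) = tQ + \frac{\calD}{\calI} \big(tQ - V(t)\big).
\end{align*}
Table \ref{tab:attitude} lists the results.
Its fourth row shows that the bound \eqref{eq:bound} is attained.

\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccccc}
\hline
Filter & $(\theta, \gamma, \beta)$ & $\calI$ & $\calD$ & $V(t)$ for large $t$ & $\lim W(t)/t$ \\
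\hline
EqF & $(0,0,0)$ & $0$ & $0$ & $V_0 + tQ$ & $Q$ \\
EqF$^\star$ & $(\frac12,0,0)$ & $\frac{1}{2-a}$ & $\frac{a}{4-2a}$ & $\sqrt{(2-a)Q}$ & $(1 + \frac{a}{2}) Q$ \\
EqF with curvature & $(0,\frac12,0)$ & $\frac{a}{4-2a}$ & $\frac{a}{4-2a}$ & $\sqrt{(4-2a)Q/a}$ & $2Q$ \\
EqF$^\star$ with curvature & $(\frac12,\frac12,0)$ & $\frac12$ & $0$ & $\sqrt{2Q}$ & $Q$ \\
Compensated EqF$^\star$ & $(\frac12,\frac12,1)$ & $0$ & $0$ & $V_0 + tQ$ & $Q$ \\
\hline
\end{tabular}
\caption{The reported heading variance $V$ and the true heading variance $W$ in the small-noise limit.}
\label{tab:attitude}
\end{table}

To indicate the size of the effect, take the sensor parameters of \cite{eqf}: a step of $0.01$~s, gyroscope noise of $0.01$~rad/s, and $\sigma = 0.05$.
The following figures are values of the limit formulas with $V_0 = 0$, not simulation results.
The heading standard deviation reported by the EqF$^\star$ levels off at $0.68^\circ$, on a time scale of $141$~s.
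After one hour the true standard deviation is $3.4^\circ$, so the variance is understated by a factor of about $25$.

The overconfidence also matters when a heading measurement eventually arrives.
In the limit variables, a Kalman update with a heading measurement of variance $s$ leaves an error of variance $(s^2 W + s V^2)/(s + V)^2$.
This is less than $s$ for the first and last filters in the table, and grows without bound in $t$ for the other three.

\section{Conclusion}
\label{sec:conclusion}

This paper has determined how the two refinements of the EqF affect unobservable states, for group affine systems with a time-invariant Gaussian error model in the small-noise limit.
Under (A1)--(A3), the main results are
\begin{itemize}
\item A limit law for the reported covariance and, under a trace condition, for the true error.
\item A sharp lower bound on the false information acquired by any Kalman update that is third-order in normal coordinates.
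\item For invariant noise, a rule that matches the connection to the output approximation, and a compensated EqF$^\star$ that is consistent and efficient.
\end{itemize}
By Lemma \ref{lem:reduction}, all of the designs agree to leading order on the observable states.
The results therefore do not conflict with the improvements reported for observable problems in \cite{eqf,fornasier,ge_leftright}.
The limit law is not proved here for time-varying error models, which arise in general inertial navigation and SLAM, or for homogeneous spaces with nontrivial stabiliser.

\appendix
\section{Products of Exponentials}
\label{app:products}

The following estimate is needed only when $\gothu$ is not abelian.
Its proof is the dyadic subdivision argument familiar from rough path theory.

\begin{lemma} \label{lem:products}
There are constants $c, \epsilon_0 > 0$ with the following property.
Suppose $v_0, \dots, v_{\ell-1} \in \gothg$ satisfy $\vert \sum_{i=j}^{k-1} v_i \vert \leq \epsilon \sqrt{k-j}$ for all $0 \leq j < k \leq \ell$, where $\epsilon \sqrt{\ell} \log(2\ell) \leq \epsilon_0$.
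Then
\begin{align*}
  \Big\vert \log\big( \exp(v_0) \cdots \exp(v_{\ell-1}) \big) - \sum_{i < \ell} v_i \Big\vert \leq c\, \epsilon^2 \ell \log(2\ell).
\end{align*}
\end{lemma}

\begin{proof}
For small $v, v'$ one has $\vert \log(\exp v \exp v') - v - v' \vert \leq c_0 \vert v \vert \vert v' \vert$.
Let $\delta_i$ be the largest discrepancy between the logarithm of the product and the sum, over runs of at most $2^i$ consecutive terms.
Then $\delta_0 = 0$, and splitting a run in two gives
\begin{align*}
  \delta_{i+1} \leq 2 \delta_i + c_0 (\epsilon 2^{i/2} + \delta_i)^2 ,
\end{align*}
provided $\epsilon 2^{i/2} + \delta_i$ is small.
Suppose that $2^i < \ell$ and $\delta_i \leq 2 c_0\, i\, 2^i \epsilon^2$.
For small $\epsilon_0$ this implies $\delta_i \leq \epsilon 2^{i/2}$, so the recursion applies and yields $\delta_{i+1} \leq 2 c_0 (i+1) 2^{i+1} \epsilon^2$.
Induction up to $i = \lceil \log_2 \ell \rceil$ proves the claim.
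\end{proof}

\section{Other Coordinate Charts}
\label{app:charts}

A chart adapted to one known sensor can avoid the bound \eqref{eq:bound}.
In the attitude example, the output does not depend on $\psi$ in the chart $(x, \psi) \mapsto \exp(\psi) \exp(x)$.
However, no single chart avoids the bound for all reference directions.

\begin{proposition}
Consider the system of \S\ref{sec:example}, any chart $\vartheta$ as in \eqref{eq:third}, and any right-handed orthonormal basis $b_1, b_2, b_3$.
For each $i$, take a design for $y^\circ = u = b_i$ that has $\beta = 0$, satisfies (A3), and is third-order in $\vartheta$.
Then $\calI \geq \frac12$ for at least one $i$.
\end{proposition}

\begin{proof}
Let $p_i := b_i^\top P(b_{i+1}, b_{i+2})$, with indices modulo three, and take $y^\circ = u = b_3$.
By Lemma \ref{lem:forced} and \eqref{eq:intertwine}, $L_u C v = C(-\frac12 b_3 \times v + P(b_3, v))$.
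On the plane $b_3^\perp$, the map $C = b_3^\times$ is an isometry and $S$ is scalar.
In the orthonormal basis $C b_1, C b_2$ of that plane, $L_u$ has off-diagonal entries $\frac12 + p_1$ and $-\frac12 + p_2$.
Hence
\begin{align*}
  \calI \geq \Vert L_u \Vert_S^2 \geq (\tfrac12 + p_1)^2 + (\tfrac12 - p_2)^2 \geq \tfrac12 (1 + p_1 - p_2)^2 .
\end{align*}
The other two directions give the cyclic permutations of this bound.
The three differences $p_1 - p_2$, $p_2 - p_3$ and $p_3 - p_1$ sum to zero, so one of them is nonnegative.
\end{proof}

Applying the correction through $\vartheta^{-1}$ in place of $\exp$ does not alter this conclusion, since it changes \eqref{eq:xzeta} only by $\tO(\sigma)$.

\end{document}
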